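# A Short Proof of the Convergence of iPiano

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ochs, Chen, Brox and Pock proved that the iterates of the inertial proximal algorithm iPiano have finite length and converge to a critical point, provided that a Lyapunov function has the Kurdyka–Łojasiewicz property at one cluster point. We give a short proof of this theorem, and of the abstract theorem behind it, under the original assumptions. A trajectory of infinite length contains pieces of a fixed small length that start arbitrarily close to the cluster point. One application of the Cauchy–Schwarz inequality shows that such pieces cannot exist. The proof needs no induction, no recursion between consecutive steps, and no uniformization over the set of cluster points.

**Key words.** iPiano, inertial forward-backward splitting, Kurdyka–Łojasiewicz inequality, finite length, non-convex optimization

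## 1. Introduction

Let $f$ be smooth and $g$ convex. To minimize $h=f+g$, the algorithm iPiano [15] adds a momentum term to the proximal gradient step:
$$
x^{n+1}=(I+\alpha_n\partial g)^{-1}\big(x^n-\alpha_n\nabla f(x^n)+\beta_n(x^n-x^{n-1})\big).
$$
The values $h(x^n)$ may oscillate, but for suitable parameters the function $H_\delta(x,y)=h(x)+\delta\|x-y\|^2$ decreases along the pairs $(x^n,x^{n-1})$. The main theorem of [15], Theorem 4.9, says that the whole sequence converges, with finite length, if $H_\delta$ has the Kurdyka–Łojasiewicz (KL) property at a cluster point. Its core is an abstract result on two-step descent methods, [15, Theorem 3.7].

The usual proof has to overcome two obstacles. First, the KL inequality is local, so the iterates must be kept in the region where it holds. Second, the subgradient at step $n$ is bounded in terms of both step $n$ and step $n-1$. This leads to a recursion in which the earlier step must be absorbed. In [15] the two obstacles are handled together, by an induction that carries a length estimate and an inclusion in a ball.

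**Contributions.** We remove both obstacles by one choice: we look at a piece of the trajectory whose *length is prescribed in advance*. If the piece is short and starts near the cluster point, it lies in the KL neighborhood by the triangle inequality. The sum of the subgradient norms along it is bounded, because a shift of the index changes the length by at most one step. The Cauchy–Schwarz inequality then shows that the piece costs a fixed amount of descent, which is no longer available late in the sequence.

The theorems are those of [15], and our contribution is the proof of Theorem 3.2. Section 4 verifies its hypotheses for iPiano from scratch. No result of [15] is used, and the two theorems rely only on the elementary subdifferential rules listed in Section 3.1.

## 2. Related Work

**Confinement arguments.** Łojasiewicz [13] and Kurdyka [12] bounded the arc length of a gradient curve by the drop of a reparametrized function value. Absil, Mahony and Andrews [1] transferred this to descent methods, using the length bound to show that the iterates cannot leave a small ball. Attouch, Bolte and Svaiter [4] gave the abstract non-smooth version, in which confinement is proved by induction. Their proof is adapted in [15] and [9], and such inductions remain in use [19]. This route needs the KL property at only one point.

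**Uniformization.** Following [2], Bolte, Sabach and Teboulle [6] avoid the induction by constructing a single KL inequality near the whole set of cluster points. This gives the shortest earlier proofs known to us for inertial methods [7, 8, 14]. One first shows that the cluster set is compact, attracts the sequence, and carries a constant function value. One then uniformizes the inequality, and finally derives and sums the recursion for the steps. This route assumes the KL property at every cluster point, so it does not directly give the statements of [15].

**Ideas used here.** The telescoping estimate obtained from concavity of the desingularizing function is common to these discrete proofs. Our Cauchy–Schwarz step is a summed form of their use of $2\sqrt{uv}\le u+v$. The principle that length forces descent is Łojasiewicz's, and Josz [10] and Josz, Lai and Li [11] make it explicit for gradient and momentum methods. Qiu, Ma and Milzarek [16] group the iterations of a stochastic momentum method into time windows. We have not found in earlier work the use of a piece of prescribed length to dispense with both confinement and the recursion.

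## 3. An abstract convergence result

### 3.1. Preliminaries

All norms are Euclidean. For a proper lower semi-continuous function $F$ with values in $\mathbb R\cup\{+\infty\}$, we write $\partial F$ for the limiting subdifferential, which is empty wherever $F=+\infty$. A point $z$ is *critical* if $0\in\partial F(z)$. We use three standard facts [17, Definition 8.3, Exercise 8.8, Propositions 8.12 and 10.5].

- **(S1)** If $z^n\to z$, $F(z^n)\to F(z)<\infty$, $w^n\in\partial F(z^n)$ and $w^n\to w$, then $w\in\partial F(z)$.
- **(S2)** If $q$ is $C^1$, then $\partial(F+q)=\partial F+\nabla q$. The subdifferential of $(x,y)\mapsto F(x)$ is $\partial F(x)\times\{0\}$.
- **(S3)** If $F$ is convex, then $\partial F$ is the subdifferential of convex analysis.

**Definition 3.1** (KL property [3]). The function $F$ has the *KL property* at $\tilde z\in\operatorname{dom}\partial F$ if there are a neighborhood $U$ of $\tilde z$, a number $\eta\in(0,\infty]$, and a continuous concave function $\varphi\colon[0,\eta)\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
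$$
\varphi'\big(F(z)-F(\tilde z)\big)\,\|w\|\ge1
$$
whenever $z\in U$, $0<F(z)-F(\tilde z)<\eta$ and $w\in\partial F(z)$.

### 3.2. Convergence of two-step descent methods

Let $F\colon\mathbb R^{2N}\to\mathbb R\cup\{+\infty\}$ be proper and lower semi-continuous. Given points $x^{-1},x^0,x^1,\dots$ in $\mathbb R^N$, put
$$
z^n=(x^n,x^{n-1}),\qquad \Delta_n=\|x^n-x^{n-1}\|\qquad(n\ge0).
$$
The hypotheses of [15] are the following, with constants $a,b>0$.

- **(H1)** $F(z^{n+1})+a\Delta_n^2\le F(z^n)$ for all $n\ge0$.
- **(H2)** For all $n\ge1$ there is $w^n\in\partial F(z^n)$ with $\|w^n\|\le\frac b2(\Delta_{n-1}+\Delta_n)$.
- **(H3)** Along some subsequence, $z^{n_j}\to\tilde z$ and $F(z^{n_j})\to F(\tilde z)$.

**Theorem 3.2** ([15, Theorem 3.7]). *Assume H1–H3, and let $F$ have the KL property at $\tilde z$. Then $\sum_n\Delta_n<\infty$, the sequence $(x^n)$ converges to a point $\tilde x$, and $\tilde z=(\tilde x,\tilde x)$ is a critical point of $F$.*

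*Proof.* Put $r_n=F(z^n)-F(\tilde z)$, which is finite for $n\ge1$. By H1 and H3, $r_n$ decreases to $0$ and $a\Delta_n^2\le r_n-r_{n+1}$. In particular, $\Delta_n\to0$.

Suppose that $\sum_n\Delta_n=\infty$. Then every $r_n$ is positive, since $r_n=0$ would force all later steps to vanish. Fix $\rho>0$ such that $U$ contains the closed ball of radius $6\rho$ around $\tilde z$. Take $m=n_j$ so large that $\|z^m-\tilde z\|\le\rho$, $r_m<\eta$, and $\Delta_n\le\rho$ for all $n\ge m$. These steps are at most $\rho$ and their sum diverges, so there is $k>m$ with
$$
\rho\le\sum_{n=m+1}^k\Delta_n\le2\rho,\qquad\text{and hence}\qquad\sum_{n=m+1}^k(\Delta_{n-1}+\Delta_n)\le5\rho. \tag{3.1}
$$
Since $\|z^n-z^{n-1}\|\le\Delta_{n-1}+\Delta_n$, the points $z^{m+1},\dots,z^k$ lie in $U$. For these indices, the KL inequality and the concavity of $\varphi$ give
$$
1\le\|w^n\|\,\varphi'(r_n),\qquad a\,\varphi'(r_n)\Delta_n^2\le\varphi'(r_n)(r_n-r_{n+1})\le\varphi(r_n)-\varphi(r_{n+1}).
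$$
By the Cauchy–Schwarz inequality and telescoping,
$$
\Big(\sum_{n=m+1}^k\Delta_n\Big)^2\le\Big(\sum_{n=m+1}^k\|w^n\|\Big)\Big(\sum_{n=m+1}^k\varphi'(r_n)\Delta_n^2\Big)\le\frac{\varphi(r_{m+1})}{a}\sum_{n=m+1}^k\|w^n\|. \tag{3.2}
$$
With H2 and (3.1), this yields $\rho^2\le\frac{5b\rho}{2a}\,\varphi(r_{m+1})$. The right-hand side tends to $0$ as $m=n_j\to\infty$, a contradiction.

Thus $\sum_n\Delta_n<\infty$, so $(x^n)$ converges to some $\tilde x$, and $\tilde z=(\tilde x,\tilde x)$ by H3. Finally, $F(z^n)\to F(\tilde z)$ and $w^n\to0$, so $0\in\partial F(\tilde z)$ by (S1). ∎

This is all that Section 4 needs. It replaces Lemma 3.5, Corollary 3.6 and the proof of Theorem 3.7 in [15]. The two remarks below are not part of the proof.

**Remark 1** (The length estimate is not lost). For large $m$, the remaining length $\ell=\sum_{n>m}\Delta_n$ satisfies
$$
\|x^m-\tilde x\|\le\ell\le\tfrac12\Delta_m+\tfrac ba\,\varphi(r_{m+1}).
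$$
This is the bound obtained in the proof of [15, Lemma 3.5], with the same constants. Indeed, we now know that $z^n\in U$ for all $n>m$, so (3.2) holds for every $k>m$ with $r_k>0$. Steps with $r_n=0$ vanish, and therefore $\ell^2\le\frac ba\varphi(r_{m+1})(\ell+\frac12\Delta_m)$. If $\ell>0$, use $\ell^2\ge(\ell-\frac12\Delta_m)(\ell+\frac12\Delta_m)$ and divide.

**Remark 2** (The form of H2 hardly matters). H2 served only to make the subgradients tend to zero and to bound the last sum in (3.2) independently of $m$. Suppose instead, in the spirit of [9, 14], that
$$
\|w^n\|\le b\sum_{|i|\le p}\Delta_{n+i}+\varepsilon_n\qquad(n>p),
$$
with a fixed integer $p\ge 0$ and summable $\varepsilon_n\ge0$. Then still $w^n\to0$. Choose $m$ so that $\Delta_n\le\rho$ for $n\ge m-p$. Shifting the piece in (3.1) by at most $p$ places adds at most $p\rho$ to its length. The sum in question is thus at most $b(2p+1)(p+2)\rho+\sum_n\varepsilon_n$, and Theorem 3.2 follows as before.

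## 4. Application to iPiano

### 4.1. The optimization problem

As in [15], we consider $h=f+g$ on $\mathbb R^N$ under these assumptions:

- $g$ is proper, lower semi-continuous and convex;
- $f\colon\mathbb R^N\to\mathbb R$ is $C^1$, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}g$;
- $h$ is coercive and bounded from below.

For $\delta>0$, let $H_\delta(x,y)=h(x)+\delta\|x-y\|^2$. By (S2),
$$
\partial H_\delta(x,y)=\big\{\big(v+2\delta(x-y),\,2\delta(y-x)\big):v\in\nabla f(x)+\partial g(x)\big\}. \tag{4.1}
$$
In particular, $(x,x)$ is critical for $H_\delta$ if and only if $x$ is critical for $h$.

### 4.2. The algorithm

We use the general step size rule of [15, Algorithm 5].

> **Algorithm 1** (iPiano). Fix $c_1,c_2>0$ and $x^{-1}=x^0\in\operatorname{dom}h$. For $n\ge0$, set
> $$
> x^{n+1}=(I+\alpha_n\partial g)^{-1}\big(x^n-\alpha_n\nabla f(x^n)+\beta_n(x^n-x^{n-1})\big). \tag{4.2}
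> $$
> The parameters $\alpha_n\ge c_1$, $\beta_n\ge0$ and $L_n>0$ must satisfy
> $$
> f(x^{n+1})\le f(x^n)+\langle\nabla f(x^n),x^{n+1}-x^n\rangle+\tfrac{L_n}2\Delta_{n+1}^2. \tag{4.3}
> $$
> In addition, the numbers
> $$
> \delta_n=\frac1{\alpha_n}-\frac{L_n}2-\frac{\beta_n}{2\alpha_n},\qquad\gamma_n=\frac1{\alpha_n}-\frac{L_n}2-\frac{\beta_n}{\alpha_n}
> $$
> must satisfy $\delta_n\ge\gamma_n\ge c_2$, with $(\delta_n)$ non-increasing.

Note that $\gamma_n>0$ implies $\beta_n<1$.

### 4.3. Convergence analysis

The verification of H1–H3 consists of the standard computations, as in [15]. We include them so that the proof is complete.

**Theorem 4.1** ([15, Theorem 4.9]). *Let $(x^n)$ be generated by Algorithm 1 with $\delta_n=\delta$ for all $n$. Then $z^n=(x^n,x^{n-1})$ satisfies H1–H3 for $F=H_\delta$. If $H_\delta$ has the KL property at a cluster point $(x^*,x^*)$, then $\sum_n\Delta_n<\infty$ and $x^n\to x^*$. Moreover, $(x^*,x^*)$ is critical for $H_\delta$, and $x^*$ is critical for $h$.*

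*Proof.* The update (4.2) means that
$$
s^{n+1}:=\frac{x^n-x^{n+1}+\beta_n(x^n-x^{n-1})}{\alpha_n}-\nabla f(x^n)\in\partial g(x^{n+1}).
$$
In particular, all iterates lie in $\operatorname{dom}g$.

*Condition H1.* By convexity, $g(x^{n+1})\le g(x^n)+\langle s^{n+1},x^{n+1}-x^n\rangle$. Adding (4.3) and using $2\Delta_n\Delta_{n+1}\le\Delta_n^2+\Delta_{n+1}^2$, we get
$$
\begin{aligned}
h(x^{n+1})&\le h(x^n)-\Big(\frac1{\alpha_n}-\frac{L_n}2\Big)\Delta_{n+1}^2+\frac{\beta_n}{\alpha_n}\Delta_n\Delta_{n+1}\\
&\le h(x^n)-\delta\Delta_{n+1}^2+(\delta-\gamma_n)\Delta_n^2.
\end{aligned}
$$
This is H1 with $a=c_2$.

*Condition H2.* The vector $v^{n+1}=\nabla f(x^{n+1})+s^{n+1}$ satisfies
$$
\|v^{n+1}\|\le L\Delta_{n+1}+\frac{\Delta_{n+1}+\Delta_n}{c_1}.
$$
The corresponding element $w^{n+1}\in\partial H_\delta(z^{n+1})$ in (4.1) has norm at most $\|v^{n+1}\|+4\delta\Delta_{n+1}$. So H2 holds with $b=2(L+1/c_1+4\delta)$.

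*Condition H3.* By H1,
$$
h(x^n)\le H_\delta(z^n)\le h(x^0)\qquad\text{and}\qquad c_2\sum_n\Delta_n^2\le h(x^0)-\inf h.
$$
Hence $(x^n)$ is bounded by coercivity, and $\Delta_n$, $v^n$ and $w^n$ tend to zero. Let $x^{n_j}\to\bar x$ be any convergent subsequence. Then $z^{n_j}\to(\bar x,\bar x)$, and $h(\bar x)\le h(x^0)<\infty$ by lower semi-continuity. The vectors $s^{n_j}=v^{n_j}-\nabla f(x^{n_j})$ are bounded, so
$$
g(x^{n_j})\le g(\bar x)+\langle s^{n_j},x^{n_j}-\bar x\rangle\longrightarrow g(\bar x).
$$
Together with lower semi-continuity, this gives $g(x^{n_j})\to g(\bar x)$, and therefore $H_\delta(z^{n_j})\to H_\delta(\bar x,\bar x)$. Thus H3 holds, and every cluster point of $(z^n)$ can serve as $\tilde z$.

Theorem 3.2 with $\tilde z=(x^*,x^*)$, together with (4.1), gives the remaining assertions. ∎

**Corollary 4.2** ([15, Corollary 4.10]). *Let $h$ be semi-algebraic, and let $(x^n)$ be generated by Algorithm 1 with constant $\delta_n$. Then $(x^n)$ has finite length and converges to a critical point of $h$.*

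*Proof.* A proper lower semi-continuous semi-algebraic function has the KL property at every point of the domain of its subdifferential [5, 3]. This applies to $H_\delta$, which is the sum of a semi-algebraic function and a polynomial. By the preceding proof and (S1), the sequence $(z^n)$ has a cluster point at which $0\in\partial H_\delta$. Now apply Theorem 4.1. ∎

## 5. Conclusions

We have proved the convergence theorem for iPiano, with the KL property assumed at a single cluster point, from the choice (3.1) and the inequality (3.2). The table compares this argument with the two earlier schemes.

| | Confinement [4, 15] | Uniformization [6, 7, 8, 14] | Theorem 3.2 |
|---|---|---|---|
| KL property assumed at | one cluster point | all cluster points | one cluster point |
| Why the KL inequality applies | induction with two radii and a smallness condition | analysis of the cluster set and a finite cover | triangle inequality |
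| Earlier steps in H2 | absorbed in a recursion | absorbed in a recursion | bounded by a constant |

The earlier schemes estimate an unknown length, which appears on both sides of their inequalities. Fixing the length first makes that calculation unnecessary.
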